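\documentclass[11pt]{article}
\usepackage[a4paper,total={6.15in,10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}_p}

\title{The Error Rate of the Mahalanobis Distance Classifier:\\
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias reduction in finite mixtures by classification requires a classifier that rarely
errs. Theorem 1 of Langevin (2026) asserts that the Mahalanobis distance classifier errs
with probability $O(p^{-1})$ in dimension $p$. That statement is false: in a Gaussian
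mixture satisfying its assumptions, the error probability is $1/2$ in every dimension. The
original proof relies on two moment estimates that do not follow from those assumptions.
I obtain the rate $O(p^{-1})$ from weaker estimates, by one application each of the
inequalities of Markov and Chebyshev. For unimodal elliptical components, I also obtain it
directly from differences between the Cholesky factors, as originally intended. The
standardized factors must then be separated in more than half of their subdiagonal entries,
and the fraction one half is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}
A finite mixture can be estimated by assigning each observation to a component and then
fitting the components separately. When all assignments are right, the result is the
estimator that one would compute from observed group labels. \citet{langevin} bases a
bias-reduction method on this fact. The result that supplies his classifier is his
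Theorem 1. It says that assignment to the nearest component in Mahalanobis distance fails
with probability $O(p^{-1})$, provided that the Cholesky factors of the precision matrices
differ in a nonvanishing proportion of their entries. The argument uses two trace
expansions, a generalized Markov inequality (his Lemmas S.2--S.4) and a product formula over
the competing groups.

That theorem cannot be proved at its stated strength, because it is false. If two components
have the same mean and $\Sigma_2=4\Sigma_1$, then every point other than the mean is closer to
the second component. The positive results below therefore keep the original conclusion and
change the hypotheses.

I give two corrections. The first, Theorem \ref{th:moments}, needs no distributional form
and covers every case in which the two moment estimates of the original proof are valid. Let
$D_g$ and $D_j$ be the squared distances to the true component and to a competitor, and let
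$m$ and $v$ be the mean and variance of $D_j$. Apart from a union bound, the whole proof is
\[
\PP[D_j\le D_g]\le \PP[D_g\ge m/2]+\PP[D_j\le m/2]\le \frac{2p}{m}+\frac{4v}{m^2}.
\]
The second, Theorem \ref{th:entries}, assumes nothing about $m$ or $v$. For Gaussian and
other unimodal elliptical components, it derives the rate from a count of the entries in
which the standardized Cholesky factors are separated. Any positive proportion gives
$O(p^{-1/2})$, a proportion above $1/2$ gives $O(p^{-1})$, and a proportion above $1-1/r$ gives
$O(p^{-r/2})$.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:main} contains the
counterexamples and the corrected theorems, and Section \ref{sec:conc} sums up. Appendix
\ref{sec:proofs} gives the proofs, none of which uses a result of \citet{langevin}.

\section{Related Literature}\label{sec:lit}
\textbf{Classification in High Dimensions}. The rate $O(p^{-1})$, the comparison of $m$ with
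$\EE[D_g]=p$, and the matrices $V_{jg}$ used below come from \citet{langevin}. I know of no
other proof or correction of his theorem. Controlling a classification error by the first
two moments of the discriminant is standard. The closest work is \citet{aoshima}, who prove
consistency of quadratic classifiers as $p\to\infty$ under moment conditions. Their rules
contain a log-determinant term, which the Mahalanobis rule omits. The relation between the
two types of rule for elliptical populations is studied by \citet{bose}. The fact behind my
first counterexample, that a common mean and proportional covariances give proportional
distances, is well known; see for instance \citet{atoui}.

\medskip\noindent
\textbf{Determinant Bounds}. For Gaussian data, Lemma \ref{lem:det} is an instance of the
exponential bound of \citet{chernoff}. \citet{nielsen} extends bounds of that type to the Bayes
error of several elliptical families. The proof given here uses only the monotonicity of the
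density. To bound the determinant I count triangular submatrices, a familiar device for
bounding the rank of a matrix from its zero pattern \citep[Section 5.1]{fallat}. The
thresholds $1-1/r$ arise from the edge count of a complete $r$-partite graph, as in
Tur\'an's theorem.

\section{Error Rate of the Mahalanobis Distance Classifier}\label{sec:main}
I first recall the original statement, then show how it fails, and finally correct it.

\subsection{General Setup and Notation}
An observation $y\in\mathbb{R}^p$ belongs to group $g\in\{1,\dots,G\}$ with probability
$\pi_g$. It then has density $f_g$, mean $\mu_g$ and positive-definite covariance matrix
$\Sigma_g$. Probabilities and moments within that group carry the subscript $g$. As in the
original theorem, the classifier is evaluated at the true parameters, which depend on $p$.
Write $\Sigma_g^{-1}=W_gW_g^\top$, with $W_g$ lower triangular with positive diagonal, and put
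\[
D_g:=(y-\mu_g)^\top\Sigma_g^{-1}(y-\mu_g).
\]
The classifier selects the group with the smallest $D_g$. With ties counted as errors, the
union bound shows that its error probability satisfies
\begin{equation}\label{eq:union}
\err:=\sum_{g=1}^G\pi_g\,\PP_g[D_j\le D_g\text{ for some }j\ne g]
\le (G-1)\max_{g\ne j}\PP_g[D_j\le D_g].
\end{equation}
Within group $g$, the vector $Z:=W_g^\top(y-\mu_g)$ has mean zero and identity covariance.
Setting $T_{jg}:=W_g^{-1}W_j$ and $b_{jg}:=W_j^\top(\mu_g-\mu_j)$, we have
\begin{equation}\label{eq:white}
D_g=\|Z\|^2,\qquad D_j=\|T_{jg}^\top Z+b_{jg}\|^2,\qquad \EE_g[D_g]=p .
\end{equation}
Finally, with $\|\cdot\|_F$ the Frobenius norm, let
\begin{gather*}
m_{jg}:=\EE_g[D_j]=\|T_{jg}\|_F^2+\|b_{jg}\|^2,\qquad v_{jg}:=\mathrm{Var}_g[D_j],\\
V_{jg}:=W_g^{-1}(W_g-W_j)=I-T_{jg}.
\end{gather*}
The lower triangular matrix $V_{jg}$ is the standardized difference of the Cholesky factors.

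\begin{claim}[Theorem 1 of \citealp{langevin}]
Fix $G$ and suppose the following (his Assumptions 1(ii)--(iii) and 2).
\begin{enumerate}[label=(\alph*)]
\item The $f_g$ belong to identifiable, twice continuously differentiable parametric
families, positive on a common unbounded support, with unique maximum likelihood estimates,
expected log likelihoods less than $+\infty$, and finite information.
\item The observations are i.i.d.\ and their coordinates have finite fourth moments.
\item For $g\ne j$, the matrices $W_g$ and $W_j$ differ in a nonvanishing proportion of their
entries as $p\to\infty$.
\end{enumerate}
Then, after a suitable permutation of the labels, the error probability is $O(p^{-1})$.
\end{claim}

\subsection{Failure of the Original Statement}
The three examples below have $G=2$, $\pi_1=\pi_2=1/2$ and $\mu_1=\mu_2=0$. Equal means are
expressly allowed by \citet{langevin}. Conditions (a) and (b) are verified in Appendix
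\ref{app:reg}.

\begin{example}[\textbf{The Claim is false}]\label{ex:scale}
Let $f_g=\mathcal N(0,\Sigma_g)$ with $\Sigma_2=4\Sigma_1$. Then $D_2=D_1/4$, so the classifier
selects group 2 almost surely. Its error probability is $1/2$ for every $p$, under either
labelling. Since $W_2=W_1/2$, condition (c) holds whenever a nonvanishing proportion of the
entries of $W_1$ are nonzero.

For an explicit choice, let $e_l$ be the coordinate row vectors, let $U$ have rows
$e_1,\,e_2-e_1,\dots,e_{p-1}-e_{p-2},\,(1,\dots,1)$, and take $\Sigma_1=U^\top U$. In its first
$p-1$ rows, $W_1=U^{-1}$ equals one on and below the diagonal. The matrix $\Sigma_1$ equals one
outside its three central diagonals, and its diagonal lies in $[1,3]$. Thus the Cholesky
factors, and also the covariance matrices, differ by at least $1/2$ in a nonvanishing
proportion of entries, while all fourth moments are bounded uniformly in $p$.
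\end{example}

The same example refutes the uniform consistency asserted in Theorem 2 of \citet{langevin}.
It also locates the main gap. The original proof uses, for large $p$, the estimates
\begin{equation}\label{eq:source}
m_{jg}\ge K_0p^2,\qquad v_{jg}\le M_0p^2 .
\end{equation}
They are justified there by counting the terms in a sum, which does not make $K_0$ and $M_0$
independent of $p$. In Example \ref{ex:scale}, $V_{21}=I/2$ and $m_{21}=p/4$.

The natural repair is to require that a nonvanishing proportion of the entries of $V_{jg}$ be
bounded away from zero. This gives the first estimate in \eqref{eq:source}, but it still does
not give the claimed rate.

\begin{example}[\textbf{Half of the entries are not enough}]\label{ex:half}
Let $p=2n$, and let $H$ be the $p\times p$ matrix with ones in its lower left $n\times n$ block
and zeros elsewhere. Take Gaussian components with $W_1=I$ and $W_2=(I+H)/2$. As $H^2=0$, we
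have $T_{21}=(I+H)/2$ and $T_{12}=2(I-H)$. Both $V_{21}$ and $V_{12}$ thus have $p^2/4$
subdiagonal entries of absolute value at least $1/2$.

In group 1, split $y$ into halves $y',y''\in\mathbb{R}^n$. Then $\|H^\top y\|=n|\zeta|$, where
$\zeta=n^{-1/2}\sum_l y''_l$ is standard normal and independent of $y'$. If
$n|\zeta|<\|y'\|$, then $\sqrt{D_2}\le(\|y\|+\|H^\top y\|)/2<\|y\|=\sqrt{D_1}$. Therefore
\[
\PP_1[D_2<D_1]\ge\PP\big[\|y'\|\ge\sqrt n/2\big]\;\PP\big[|\zeta|<1/(2\sqrt n)\big]
\sim(2\pi n)^{-1/2}.
\]
Together with Theorem \ref{th:entries} for $r=1$, this shows that $\err$ has exact order
$p^{-1/2}$. Exchanging the labels makes the error tend to one.
\end{example}

Without further restrictions on the distributions, no condition on the covariances alone
gives even consistency.

\begin{example}[\textbf{Covariances alone are not enough}]\label{ex:common}
Given any positive-definite $\Sigma_1\ne\Sigma_2$, choose $\tau>0$ below all their eigenvalues
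and let
\[
f_g=\tfrac12\mathcal N(0,\tau I)+\tfrac12\mathcal N(0,2\Sigma_g-\tau I).
\]
This density has covariance $\Sigma_g$. With probability $1/2$ the observation comes from the
first term, which does not depend on the group. Hence every classifier errs with probability
at least $1/4$.
\end{example}

\subsection{Corrected Statements}
In the two assumptions below, the constants depend neither on $p$ nor on the groups.
Conditions (a)--(c) are not needed for either theorem.

\begin{assumption}\label{as:moments}
There are $K,M>0$ such that, for all $g\ne j$,
\begin{enumerate}[label=(\roman*)]
\item $m_{jg}\ge Kp^2$;
\item $v_{jg}\le M m_{jg}^2/p$.
\end{enumerate}
\end{assumption}

Part (i) places an observation far from the wrong components on average, and part (ii) makes
this average representative. The estimates \eqref{eq:source} imply both, with $K=K_0$ and
$M=M_0/K_0^2$. Neither part can be deleted: Example \ref{ex:scale} satisfies (ii) with $M=2$,
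and Example \ref{ex:half} satisfies (i) with $K=1/16$.

\begin{theorem}\label{th:moments}
Under Assumption \ref{as:moments},
\[
\err\le (G-1)\Big(\frac2K+4M\Big)\frac1p .
\]
\end{theorem}

\noindent\textbf{Remark 1.} Weakening \eqref{eq:source} matters already for Gaussian
components. For these, the variance formula for a quadratic form and the Cauchy--Schwarz
inequality give
\[
v_{jg}=2\,\mathrm{tr}\{(T_{jg}T_{jg}^\top)^2\}+4\|T_{jg}b_{jg}\|^2\ge 2\|T_{jg}\|_F^4/p .
\]
The original proof obtains the first estimate in \eqref{eq:source} from a lower bound of order
$p^2$ on $\|V_{jg}\|_F^2$. But then $v_{jg}$ is at least of order $p^3$, and the second estimate
fails. Assumption \ref{as:moments} allows variances of this size. For instance, with $p=2n$
and equal means, it holds for $\Sigma_1=\mathrm{diag}(pI_n,I_n)$ and
$\Sigma_2=\mathrm{diag}(I_n,pI_n)$, with $K=1/2$ and $M=4$.

\medskip
I now return to a hypothesis on the entries of the Cholesky factors.

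\begin{assumption}\label{as:entries}
There are an integer $r\ge1$ and $\epsilon,\delta>0$ such that, for all $g\ne j$,
\begin{enumerate}[label=(\roman*)]
\item at least $(1-1/r+\epsilon)p^2/2$ entries strictly below the diagonal of $V_{jg}$ have
absolute value at least $\delta$;
\item $f_g$ is a Lebesgue density that is a nonincreasing function of $D_g$.
\end{enumerate}
\end{assumption}

Part (i) is a quantitative counterpart of (c), stated for the matrices that appear in the
original proof. As an illustration, let $W_1=I$ and let $W_2$ have ones on the diagonal and
twos below it. All subdiagonal entries of $W_2^{-1}$ equal $\pm2$, so (i) holds for any given
$r$ once $p$ is large. Part (ii) covers Gaussian components and their scale mixtures with
finite variance, such as Student components with more than two degrees of freedom. The
function may vary with $g$ and $p$, and the means are unrestricted. By Example
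\ref{ex:common}, part (ii) cannot simply be deleted.

\begin{lemma}\label{lem:det}
Under Assumption \ref{as:entries}(ii), for every $s\in(0,1)$,
\[
\PP_g[D_j\le D_g]\le\det\big((1-s)I+sT_{jg}T_{jg}^\top\big)^{-1/2}.
\]
\end{lemma}

\begin{theorem}\label{th:entries}
Under Assumption \ref{as:entries}, for every $p\ge4r/\epsilon$,
\[
\err\le(G-1)\sqrt e\,\Big(\frac{4r}{\epsilon\delta^2p}\Big)^{r/2}.
\]
In particular, $\err=O(p^{-1})$ when $r=2$ and $G$ is fixed.
\end{theorem}

Example \ref{ex:half} is the boundary case $r=2$, $\epsilon=0$, so the threshold of one half
cannot be lowered. The consequences for estimation are as follows.

\begin{corollary}\label{cor}
Classify $N$ observations from the mixture, under Assumption \ref{as:moments} or under
Assumption \ref{as:entries} with $r=2$.
\begin{enumerate}[label=(\roman*)]
\item If $p/G\to\infty$, the misclassified fraction tends to zero in probability, however $N$
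varies.
\item If $G$ is fixed and $p/N\to\infty$, then with probability tending to one no observation
is misclassified. On that event, the within-group maximum likelihood estimates and the group
frequencies equal those computed from the true labels.
\end{enumerate}
Under Assumption \ref{as:entries} with any $r$, the conclusion of (ii) holds if $G$ is fixed
and $N=o(p^{r/2})$.
\end{corollary}

\noindent\textbf{Remark 2.} \citet{langevin} notes that $p/N\to\infty$ makes the sample
covariance matrices singular. For $r\ge3$, the last statement of Corollary \ref{cor} is
compatible with $p/N\to0$.

\section{Conclusion}\label{sec:conc}
Cholesky factors that differ in many entries do not by themselves make the Mahalanobis
distance classifier consistent. Once the moment estimates of the original proof are stated as
hypotheses, even in weakened form, the rate $O(p^{-1})$ follows by splitting the error event
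at half the mean distance. For unimodal elliptical components, it also follows from
separation in more than half of the standardized subdiagonal entries.

These results concern classification at the true parameters. They do not address the
convergence of the C-EM algorithm, for which \citet{langevin} takes a consistent classifier
as a hypothesis. Nor do the counterexamples contradict his reported simulations, which use
the joint density classifier.

\appendix
\section{Appendix - Proofs}\label{sec:proofs}
In the first three proofs, a pair $g\ne j$ is fixed and the subscript $jg$ is omitted.

\subsection{Theorem \ref{th:moments}}
\begin{proof}
If $D_j\le D_g$, then $D_g\ge m/2$ or $D_j\le m/2$. Apply Markov's inequality to the first
event, using $\EE_g[D_g]=p$, and Chebyshev's inequality to the second:
\[
\PP_g[D_j\le D_g]\le\frac{2p}{m}+\frac{4v}{m^2}\le\frac{2}{Kp}+\frac{4M}{p}.
\]
The result follows from \eqref{eq:union}.
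\end{proof}

\subsection{Lemma \ref{lem:det}}
\begin{proof}
The vector $Z$ has density $\varphi(\|z\|^2)$ with $\varphi$ nonincreasing. Put
\[
A:=(1-s)I+sTT^\top,\qquad Q(z):=(1-s)\|z\|^2+s\|T^\top z+b\|^2\ge0 .
\]
As $A$ is positive definite, completing the square gives $Q(z)=(z-c)^\top A(z-c)+Q(c)$ for some
$c$. By \eqref{eq:white}, on the event $D_j\le D_g$ we have
$\|Z\|^2\ge Q(Z)\ge(Z-c)^\top A(Z-c)$. Hence
\[
\PP_g[D_j\le D_g]\le\int_{\mathbb{R}^p}\varphi\big((z-c)^\top A(z-c)\big)\,dz=(\det A)^{-1/2},
\]
by the substitution $u=A^{1/2}(z-c)$.
\end{proof}

\subsection{Theorem \ref{th:entries}}
\begin{proof}
Call a pair $(l,k)$ with $l>k$ \emph{large} if the $(l,k)$ entry of $T$ has absolute value at
least $\delta$. Since $T=-V$ below the diagonal, there are at least $(1-1/r+\epsilon)p^2/2$
large pairs. Put $\eta:=\epsilon/(4r)$, so that $p\le\eta p^2$.

Cut $1,\dots,p$ into consecutive intervals from left to right, closing an interval as soon as
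it contains both indices of at least $\eta p^2$ large pairs. The last interval may remain
unclosed. Each new index adds fewer than $p$ pairs, so every interval contains fewer than
$2\eta p^2$ large pairs. At least $r$ intervals are closed. Otherwise there would be at most
$r$ intervals in all, with lengths $p_a$ satisfying $\sum_a p_a^2\ge p^2/r$, and the number of
large pairs would be less than
\[
\frac12\Big(p^2-\sum_ap_a^2\Big)+2r\eta p^2\le\Big(1-\frac1r+\epsilon\Big)\frac{p^2}{2}.
\]

Choose one large pair $(l_a,k_a)$ in each of the first $r$ intervals. The submatrix of $T$
with rows $l_1,\dots,l_r$ and columns $k_1,\dots,k_r$ is lower triangular, because $l_a<k_{a'}$
for $a<a'$. Its squared determinant is therefore at least $\delta^{2r}$. Different choices give
different submatrices, so there are at least $(\eta p^2)^r$ of them.

The Cauchy--Binet formula says that, for a $p\times2p$ matrix $B$, $\det(BB^\top)$ is the sum
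of the squared $p\times p$ minors of $B$. Apply it to $B=[\sqrt{1-s}\,I,\ \sqrt s\,T]$ with
$s=1/p$. Writing $T[R,C]$ for the submatrix with row set $R$ and column set $C$, we obtain
\begin{align*}
\det\big((1-s)I+sTT^\top\big)
&=\sum_{q=0}^p(1-s)^{p-q}s^q\sum_{|R|=|C|=q}(\det T[R,C])^2\\
&\ge(1-1/p)^{p-r}\,p^{-r}\,(\eta\delta^2p^2)^r\ \ge\ e^{-1}(\eta\delta^2p)^r,
\end{align*}
since $(1-1/p)^{p-1}\ge e^{-1}$. Lemma \ref{lem:det} and \eqref{eq:union} now give the result.
\end{proof}

\subsection{Corollary \ref{cor}}
\begin{proof}
The misclassified fraction has mean at most $\err$, and the probability of at least one
misclassification is at most $N\err$. Apply Theorem \ref{th:moments} or
\ref{th:entries}, together with Markov's inequality for (i). When all labels are correct,
the estimated and the true groups have the same likelihood functions and the same sizes.
\end{proof}

\subsection{Regularity of Examples \ref{ex:scale}--\ref{ex:common}}\label{app:reg}
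Each $f_g$ is a Gaussian density or a mixture of two, so (b) holds under i.i.d.\ sampling. For
(a), let $y_1$ be the first coordinate of $y$ and embed $f_g$ in the exponential family
\[
f_g(y|\theta)\propto e^{(\theta-g)y_1}f_g(y),\qquad\theta\in[g-\tfrac13,\,g+\tfrac13],
\]
with true value $\theta=g$. In Examples \ref{ex:scale} and \ref{ex:half} this is a Gaussian
location family. The densities are positive on $\mathbb{R}^p$ and smooth. The log likelihood
is strictly concave in $\theta$, so it has a unique maximum on the parameter interval. The log
density grows at most quadratically in $y$ in absolute value and the score is affine in $y_1$,
so the required expectations are finite.

Distinct parameter values, within or across the two families, give distinct real-analytic
densities, because tilting leaves the covariance matrices of the Gaussian terms unchanged.
Their log likelihoods therefore differ for almost every dataset. This is how I read the
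identifiability condition, Assumption 2(ii) of \citet{langevin}, which is worded for every
dataset and is not used in his proof of the Claim. Null sets must be excepted for the
condition to admit Gaussian mixtures at all, since any two continuous probability densities
on $\mathbb{R}^p$ agree at some point.

\end{document}
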